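# Minimax Sample Complexity of Reachability-Based Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe reinforcement learning (RL) agent should incur the least possible cost from every state and collect as much reward as this allows. The RESPO framework of Ganai et al. formalizes this goal, and its main theorem gives almost sure convergence to a local optimum, with no rate. We strengthen the guarantee to global optimality and determine how many samples it takes. The answer depends on the kind of policy returned. With $S$ states, $A$ actions, effective horizon $H=1/(1-\gamma)$ and small error $\varepsilon$, the minimax sample complexity is $\tilde\Theta(SAH^3/\varepsilon^2)$ for policies with a small counter, $\tilde\Theta(SAH^4/\varepsilon^2)$ for stationary stochastic policies, and $\tilde\Theta(SAH^5/\varepsilon^2)$ for stationary deterministic policies. One tabular algorithm attains all three rates without a feasibility assumption or any knowledge of action gaps. Almost surely, its output is exactly optimal after finitely many rounds.

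## 1 Introduction

Safety-critical applications of RL call for guarantees at every state from which a system may start. Reachability-based methods seek to maximize reward where violations can be avoided forever, and to behave as safely as possible elsewhere. Reachability Estimation for Safe Policy Optimization (RESPO) [1] extends this approach to stochastic environments. Its main result [1, Theorem 2] states that an actor-critic method with four timescales converges almost surely to a locally optimal policy in finite Markov decision processes (MDPs). It gives *neither global optimality nor a finite-sample bound*.

The obstacle to a sharp bound is that reward is optimized among actions that tie in cost, and no finite sample can confirm a tie. Discarding a tied action may lose much of the reward. The usual remedy is to keep all nearly tied actions [2, 3]. However, *small cost errors then accumulate over the whole horizon*. Even with minimax-optimal estimates, this gives $\tilde O(SAH^5/\varepsilon^2)$ samples, against $\tilde O(SAH^3/\varepsilon^2)$ in unconstrained RL.

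We determine how much of this loss is necessary. The contributions are as follows.

- We give an algorithm, Budgeted Excess-cost Safe Policy Optimization (**BESPO**), with global finite-sample guarantees that hold at all states simultaneously.
- We improve the horizon dependence from $H^5$ to $H^4$ for stationary stochastic policies, the class used in [1]. A counter with logarithmically many values improves it to $H^3$.
- We prove that all three exponents are optimal. Memory and randomization each save a factor of $H$, although an optimal policy that is stationary and deterministic always exists.

| Returned policy | Sufficient samples (Theorem 1) | Necessary samples (Theorem 2) |
|---|---|---|
| With memory | $\tilde O(SAH^3/\varepsilon^2)$ | $\Omega(SAH^3/\varepsilon^2)$ |
| Stationary stochastic | $\tilde O(SAH^4/\varepsilon^2+S^2AH^3/\varepsilon)$ | $\Omega(SAH^4/(\varepsilon^2\log H))$ |
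| Stationary deterministic | $\tilde O(SAH^5/\varepsilon^2)$ | $\Omega(SAH^5/\varepsilon^2)$ |

The first term in the middle row dominates when $\varepsilon\le H/S$.

## 2 Related Work

### 2.1 Constrained and Lexicographic Reinforcement Learning

Minimizing cost first and maximizing reward second is a lexicographic problem [4]. Wray et al. [2] restrict actions using a local slack. Skalse et al. [3] prove convergence of lexicographic Q-learning when the slack is below an unknown gap, and an asymptotic error of $H$ times the slack otherwise. These are the closest algorithmic results, and our deterministic policy uses the same pruning rule. Finite-sample results exist for linear MDPs under a bound on the trade-off between objectives [5], and for offline learning with a prescribed cost budget [6].

The unconstrained minimax rate is $\tilde\Theta(SAH^3/\varepsilon^2)$ [7, 8]. We use the total-variance argument and the self-looping hard states of [7], and the leave-one-out method of [8]. The same rate holds for constrained MDPs with one initial distribution and an $\varepsilon$-relaxed constraint [9]. For constraints imposed at many states, Gan and Mandal [10] show that stationary policies can be suboptimal and are NP-hard to optimize. In our problem they are optimal and easy to compute from the true model, so the separation is purely statistical. To our knowledge, the first two upper bounds and the last two lower bounds in the table are new.

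### 2.2 Reachability-Based Reinforcement Learning

Reachability Constrained RL [11] treats deterministic systems, and [1] treats stochastic ones. Both analyses are asymptotic and local. Lin et al. [12] give a two-timescale convergence analysis for a different formulation, based on risk-sensitive safety and average cost.

Our constructions adapt three existing devices: a safety budget stored in the state [13], state-dependent multipliers [14], and exponential penalties [15].

## 3 Preliminaries

### 3.1 Markov Decision Processes

We consider a finite MDP $\langle\mathcal S,\mathcal A,P,r,h,\gamma\rangle$ with $S$ states and $A$ actions. The reward $r(s,a)\in[0,1]$ and cost $h(s)\in[0,1]$ are known, and the kernel $P$ is unknown. We take $\gamma\in[1/2,1)$ and put $H=1/(1-\gamma)$. Policies may use randomness and memory unless stated otherwise. Their expected discounted reward and cost are $V^\pi$ and $V_c^\pi$.

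We write $Pf(s,a)$ and $\sigma_{s,a}(f)$ for the mean and standard deviation of $f$ under $P(\cdot|s,a)$. For any one-step payoff $\rho$ and any $f:\mathcal S\to\mathbb R$, telescoping gives

$$\mathbb E^\pi\sum_{t\ge0}\gamma^t\rho(s_t,a_t)-f(s_0)=\mathbb E^\pi\sum_{t\ge0}\gamma^t(\rho+\gamma Pf-f)(s_t,a_t).\tag{1}$$

A maximum horizon $T$, as in [1], is covered by including time in the state and ending in an absorbing state with zero reward and cost. We call such an MDP *acyclic*.

### 3.2 The RESPO Problem

A state is *feasible* if some policy started there almost surely never visits $\{h>0\}$. Let $\phi^*(s)$ be the probability that a cost-minimizing policy started at $s$ ever visits this set. RESPO maximizes

$$\mathbb E_{s\sim d_0}\big[(1-\phi^*(s))V^\pi(s)-\phi^*(s)V^\pi_c(s)\big]$$

under a zero-cost constraint imposed with probability $1-\phi^*(s)$. In [1], this constraint is made operational through the problem

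$$\min_\pi\max_{0\le\lambda\le\lambda_{\max}}\ \mathbb E_{s\sim d_0}\Big[(1-p(s))\big(\lambda V_c^\pi(s)-V^\pi(s)\big)+p(s)V^\pi_c(s)\Big].\tag{2}$$

Here $p$ estimates $\phi^*$. The appendix of [1] takes $\lambda_{\max}$ large enough that lowering cost has priority over raising reward. We work in the same regime and make no claim about smaller caps.

## 4 Global Optimality for Safe Reinforcement Learning

### 4.1 Safest Policies and Optimal Policies

**Definition 1.** Let $V_c^*=\min_\pi V_c^\pi$ and $\mathrm{gap}_c=h+\gamma PV_c^*-V_c^*$. The *safest actions* are $\mathcal A^*(s)=\{a:\mathrm{gap}_c(s,a)=0\}$. Let $V^*$ be the optimal reward value when only these actions are allowed, and let $\mathrm{gap}_r=V^*-r-\gamma PV^*$.

**Definition 2.** A policy is *$\varepsilon$-optimal* if, for every initial state $s$,

$$V_c^\pi(s)\le V_c^*(s)+\varepsilon\qquad\text{and}\qquad V^\pi(s)\ge V^*(s)-\varepsilon .$$

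It is *optimal* if this holds with $\varepsilon=0$.

Let $g$ be the smallest positive value of $\mathrm{gap}_c$ on any action or of $\mathrm{gap}_r$ on a safest action. Put $g=\infty$ if there is none. Our algorithm does not know $g$.

### 4.2 Comparison with RESPO

Optimal policies solve the RESPO problem globally. All proofs are in the appendix.

**Proposition 1.** *Let $\lambda_{\max}>H/g$. For every $d_0$ and every $p:\mathcal S\to[0,1]$, each optimal policy is a global minimizer of (2). Conversely, each global minimizer has $V_c^\pi=V_c^*$ on the support of $d_0$, and $V^\pi=V^*$ on the part of that support where $p<1$.*

An optimal policy is persistently safe from every feasible state, since $V_c^*=0$ there. At every state, an $\varepsilon$-optimal policy loses at most $\varepsilon$ in the RESPO objective relative to an optimal one. Since Proposition 1 holds for every $p$, we need not estimate $\phi^*$.

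## 5 Budgeted Excess-Cost Safe Policy Optimization

Fix a confidence parameter $\beta\in(0,1)$. Round $n$ splits the first $3n$ transitions from each state-action pair into three equal batches, with empirical kernels $\bar P,\hat P,\tilde P$. Set

$$J=\lceil\log_2 n\rceil,\qquad \iota=(J+4)\log\frac{2nSA}{\beta},\qquad \delta=\delta_n=4\sqrt{\frac{H^3\iota}{n}} .$$

We only run rounds with $\delta\le1$, so $n\ge128$ and $\iota\ge3$.

### 5.1 Deterministic Policies

Let $\bar V_c$ be the minimum cost under $\bar P$. Define the *excess cost* and the retained actions by

$$x=h+\gamma\bar P\bar V_c-\bar V_c\ \ge0,\qquad \bar{\mathcal A}(s)=\{a:x(s,a)\le2\delta\}.$$

Every state has an action with $x=0$. Let $\pi_{\rm det}$ be a stationary deterministic policy that maximizes reward under $\hat P$ using only retained actions.

### 5.2 Policies with a Counter

The policy $\pi_{\rm det}$ may pay an excess of order $\delta$ at every step. To prevent this, we add a counter $j\in\{0,\dots,J\}$ that starts at $J$.

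While $j\ge1$, every retained action is allowed. Taking $a$ at $s$ lowers the counter by one with probability $x(s,a)/(4\delta)$, independently of the next state. At $j=0$, only actions with $x=0$ are allowed.

Let $F_j(s)$ be the optimal reward value of this augmented MDP under $\hat P$. Let $\pi_{\rm ctr}$ be a deterministic greedy policy for $F$, and put $G=F_J$.

### 5.3 Stochastic Policies

We next replace the counter with a state-dependent multiplier. Put

$$w=H/n,\qquad \Delta=4\sqrt H\,J\delta,\qquad\psi(y)=we^{y/\Delta}.$$

For a stationary policy $\pi$ supported on retained actions, define two critics by

$$\begin{aligned}\hat Q&=r+\gamma\hat P\big[\gamma\hat V+(1-\gamma)G\big],&\quad \hat V(s)&=\textstyle\sum_a\pi(a|s)\hat Q(s,a),\\ \hat K&=x+\gamma\hat P\hat X,&\hat X(s)&=\textstyle\sum_a\pi(a|s)\hat K(s,a).\end{aligned}\tag{3}$$

The reward critic is shrunk toward $G$ to control overfitting. We call $\pi$ *balanced* if, at every state,

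$$\operatorname{supp}\pi(\cdot|s)\subseteq\operatorname*{arg\,max}_{a\in\bar{\mathcal A}(s)}\big[\hat Q(s,a)-\lambda(s)\hat K(s,a)\big],\qquad\lambda(s)=\psi'(\hat X(s)).\tag{4}$$

**Proposition 2.** *A balanced policy exists. In an acyclic MDP, one backward sweep computes it with polynomially many elementary operations.*

Let $\pi_{\rm sto}$ be any balanced policy.

### 5.4 Overall Algorithm

**Algorithm 1: BESPO, round $n$**

1. Compute $\bar V_c$, $x$ and $\bar{\mathcal A}$ from $\bar P$.
2. Compute $\pi_{\rm det}$ from $\hat P$, and evaluate its cost $\tilde V_c$ under $\tilde P$.
3. If $\tilde V_c\le\bar V_c+2\delta$ at every state, return $\pi_{\rm det}$.
4. Otherwise return $\pi_{\rm ctr}$, $\pi_{\rm sto}$ or $\pi_{\rm det}$, according to the requested policy class.

The counter and deterministic versions solve at most four MDPs with at most $S(J+1)$ states each, so they run in polynomial time.

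### 5.5 Convergence Analysis

We make one assumption, which the critic convergence in [1] also requires.

- **A1** *(Exploration).* Every state-action pair is almost surely tried infinitely often. The data may come from trajectories or a simulator, under any adaptive rule.

**Theorem 1.** *Under A1, with probability at least $1-\beta$, the following hold in every round with $\delta_n\le1$.*

*(i) The output of Algorithm 1 is $\varepsilon_n$-optimal, where*

$$\varepsilon_n=\begin{cases}5J\delta_n&\text{with a counter},\\ 9\sqrt H\,J^2\delta_n+S\delta_n^2&\text{for stationary stochastic policies},\\ 4H\delta_n&\text{for stationary deterministic policies}.\end{cases}$$

*(ii) If $4\delta_n<g$, the output is exactly optimal.*

*Moreover, almost surely the output is exactly optimal in all but finitely many rounds.*

Round $n$ uses $3nSA$ transitions. Solving $\varepsilon_n\le\varepsilon$ for $\varepsilon\in(0,1]$ gives the upper bounds in the table, where $\tilde O$ hides powers of $\log(SAH/(\varepsilon\beta))$.

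## 6 Lower Bounds

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $H\ge C$, $A\ge2$, $C\sqrt{H\log H}\le S\le2^H$ and $0<\varepsilon\le c$. Suppose a learner makes at most $N$ adaptive simulator queries and, on every MDP with these parameters, returns an $\varepsilon$-optimal policy with probability at least $2/3$. Then*

$$N\ge \frac{c\,SA}{\varepsilon^2}\times\begin{cases}H^3&\text{for unrestricted outputs},\\ H^4/\log H&\text{for stationary outputs},\\ H^5&\text{for stationary deterministic outputs}.\end{cases}$$

The first case is the familiar unconstrained rate. The other two use an MDP with two regions. Crossing between them earns reward, but only one direction is free of excess cost. A learner that cannot tell which must cross in both directions, and a stationary policy then has difficulty stopping. We show that it crosses $\Omega(H)$ times if it is deterministic, and $\Omega(\sqrt{H/\log H})$ times however it randomizes.

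## 7 Discussion and Conclusion

We have strengthened the local, asymptotic guarantee for the RESPO problem to global guarantees with minimax-optimal rates. The results concern a new tabular, model-based algorithm. They do not cover the neural actor-critic of [1], and they do not bound violations during training. The lower bounds use infinite-horizon MDPs.

Two questions remain open for stationary stochastic policies. One is whether the lower-order term $S^2AH^3/\varepsilon$ can be removed. The other is whether the $H^4$ rate is attainable in polynomial time when the MDP has cycles.

## References

[1] M. Ganai, Z. Gong, C. Yu, S. Herbert, S. Gao. Iterative reachability estimation for safe reinforcement learning. NeurIPS, 2023. arXiv:2309.13528.

[2] K. Wray, S. Zilberstein, A.-I. Mouaddib. Multi-objective MDPs with conditional lexicographic reward preferences. AAAI, 2015.

[3] J. Skalse, L. Hammond, C. Griffin, A. Abate. Lexicographic multi-objective reinforcement learning. IJCAI, 2022.

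[4] Z. Gábor, Z. Kalmár, C. Szepesvári. Multi-criteria reinforcement learning. ICML, 1998.

[5] B. Xue et al. Multi-objective linear reinforcement learning with lexicographic rewards. ICML, 2025.

[6] H.-J. Yang et al. LexiSafe: Offline safe reinforcement learning with lexicographic safety-reward hierarchy. arXiv:2602.17312, 2026.

[7] M. G. Azar, R. Munos, H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. Machine Learning, 2013.

[8] A. Agarwal, S. Kakade, L. F. Yang. Model-based reinforcement learning with a generative model is minimax optimal. COLT, 2020.

[9] S. Vaswani, L. F. Yang, C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. NeurIPS, 2022.

[10] J. Gan, D. Mandal. Subprocess-constrained Markov decision processes. arXiv:2611.21471, 2026.

[11] D. Yu, H. Ma, S. E. Li, J. Chen. Reachability constrained reinforcement learning. ICML, 2022.

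[12] J. Lin, S. Moothedath, V. S. Borkar. Safety-focused reinforcement learning using risk-sensitive coupled control. arXiv:2611.09290, 2026.

[13] A. Sootla et al. Sauté RL: Almost surely safe reinforcement learning using state augmentation. ICML, 2022.

[14] H. Ma et al. Feasible actor-critic: Constrained reinforcement learning for ensuring statewise safety. arXiv:2105.10682, 2021.

[15] P. Tseng, D. P. Bertsekas. On the convergence of the exponential multiplier method for convex programming. Mathematical Programming, 1993.

## Appendix A: Notation

| Symbol | Meaning |
|---|---|
| $\pi^*$ | a stationary deterministic optimal policy |
| $X^\pi(s)$ | $\mathbb E^\pi_s\sum_t\gamma^tx(s_t,a_t)$ under the true kernel |
| $F_j$, $G=F_J$ | empirical reward values with a counter |
| $\hat V,\hat X$ | empirical critics of a stationary policy, from (3) |

Inequalities between functions are pointwise, and $\|\cdot\|$ is the maximum norm.

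## Appendix B: Proofs

### B.1 Proof of Proposition 1

On safest actions, $-\mathrm{gap}_r\le0$. On all other actions, $-\mathrm{gap}_r\le H\le(H/g)\,\mathrm{gap}_c$. By (1), the differences $e_r=V^\pi-V^*$ and $e_c=V_c^\pi-V_c^*\ge0$ therefore satisfy $e_r\le(H/g)e_c$.

The inner maximum in (2) is attained at $\lambda_{\max}$. Its integrand at $\pi$ minus its integrand at an optimal policy is

$$(1-p)(\lambda_{\max}e_c-e_r)+pe_c\ \ge\ \big[(1-p)(\lambda_{\max}-H/g)+p\big]e_c\ \ge\ 0 .$$

The bracket is positive. Hence the left side vanishes exactly when $e_c=0$ and $(1-p)e_r=0$. ∎

### B.2 Proof of Proposition 2

For fixed $\pi$, the two systems in (3) are contractions with factors $\gamma^2$ and $\gamma$. Their solutions are continuous in $\pi$ and satisfy $0\le\hat V\le H$ and $\hat X\ge0$. Map $\pi$ to the set of policies supported on the maximizers in (4). This correspondence has nonempty convex values and a closed graph on a product of simplices. Kakutani's theorem gives a fixed point, which is balanced.

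In an acyclic MDP, both critics vanish at the absorbing state. At any other state $s$, the vectors $\hat Q(s,\cdot)$ and $\hat K(s,\cdot)$ depend only on the policy at later states. Choose $\pi(\cdot|s)$ to maximize the concave function

$$q\mapsto q\cdot\hat Q(s,\cdot)-\psi\big(q\cdot\hat K(s,\cdot)\big)$$

over distributions on $\bar{\mathcal A}(s)$. The first-order condition is (4). The points $(q\cdot\hat K,q\cdot\hat Q)$ form a polygon, and the objective increases in the second coordinate. So some maximizer mixes at most two actions, and the best mixture of each pair has a closed form. ∎

### B.3 Proof of Theorem 1

#### B.3.1 Intuition

An optimal policy has expected discounted excess $O(\delta)$ from every state, so it rarely exhausts the counter within the effective horizon. A stationary policy cannot see the counter, and so misjudges the relevant excess by up to $4J\delta$. The resulting loss per step is of second order in this error. A scale $\Delta$ larger by a factor of only $\sqrt H$ therefore absorbs it.

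#### B.3.2 Proof Overview

1. We establish the statistical estimates.
2. We analyze pruning, the deterministic policy and the acceptance test.
3. We analyze the counter policy.
4. We compare a balanced policy with the counter policy under $\hat P$.
5. We transfer that comparison to $P$.

#### B.3.3 Proof Details

**Step 1** (statistical estimates). Draw an independent i.i.d. sequence of next states for each pair in advance, and reveal one entry at each visit. This realizes any adaptive collection rule and makes the three batches independent.

We use Bernstein's inequality in the following form. For fixed $f$ with values in $[0,B]$, with probability at least $1-2e^{-\iota}$,

$$|(\hat P-P)f(s,a)|\le\sqrt{2\iota/n}\,\sigma_{s,a}(f)+2B\iota/(3n).$$

*Lemma 1.* Let $Z_t\in[0,H]$ be adapted to a filtration $(\mathcal F_t)$, and suppose $Z_t\le2+\mathbb E[Z_{t+1}|\mathcal F_t]$. Then

$$\mathbb E\sum_t\gamma^t\sqrt{\operatorname{Var}(Z_{t+1}|\mathcal F_t)}\le\sqrt{5H^3}.$$

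*Proof.* The hypothesis gives $Z_t^2-\mathbb E[Z_{t+1}|\mathcal F_t]^2\le4H$. Thus

$$\mathbb E\sum_t\gamma^t\operatorname{Var}(Z_{t+1}|\mathcal F_t)\le\sum_t\gamma^t\mathbb E[Z_{t+1}^2-Z_t^2]+4H^2\le(1-\gamma)\sum_t\gamma^t\mathbb EZ_{t+1}^2+4H^2\le5H^2 .$$

Now apply Cauchy–Schwarz. ∎

A *counter model* has states $z=(s,j)$ with at most $J+1$ values of $j$, nonempty sets of allowed actions, and a payoff $\rho(z,a)\in[0,1]$. The next $s$ has law $P(\cdot|s,a)$. Independently, the next $j$ has a known law $k(\cdot|z,a)$. An ordinary MDP is a counter model with one counter value.

*Lemma 2.* Fix a counter model independently of $\hat P$. Let $F$ be its optimal value under $\hat P$, and put

$$\alpha(z,a)=F(z)-\rho(z,a)-\gamma\sum_{j'}k(j'|z,a)\hat PF_{j'}(s,a)\ \ge0.$$

Except with probability $2SA(J+1)(n+1)^{J+1}e^{-\iota}$, we have

$$|(\hat P-P)F_j(s,a)|\le\sqrt{2\iota/n}\,\sigma_{s,a}(F_j)+2H\iota/n\quad\text{for all }s,a,j.\tag{5}$$

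On this event, the true value $U^\pi$ of every policy satisfies

$$\Big|U^\pi-F+\mathbb E^\pi\sum_t\gamma^t\alpha(z_t,a_t)\Big|\le\delta.\tag{6}$$

In particular, $U^\pi\le F+\delta$ for every policy, and $U^\pi\ge F-\delta$ for empirically greedy policies.

*Proof.* Fix $(s,a)$. For a vector $u$ with entries in $[0,H]$, replace each $\hat PF_j(s,a)$ in the empirical Bellman equation by the constant $u_j$. Let $F^u$ be the solution. It takes values in $[0,H]$ and is independent of the samples at $(s,a)$. The inequality

$$\|F^u-F^v\|\le\gamma\max\{\|u-v\|,\|F^u-F^v\|\}$$

shows that $u\mapsto F^u$ is 1-Lipschitz. Also, $F=F^u$ when $u_j=\hat PF_j(s,a)$ for all $j$.

Apply Bernstein's inequality to every $F_j^u$ for which all entries of $u$ lie in $\{0,H/n,\dots,H\}$, and take a union bound that also covers all pairs. Some such $F^u$ is within $H/n$ of $F$. Replacing it by $F$ adds at most $3H/n$ to the bound. Since $\iota\ge3$, this proves (5).

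The right side of (5) is at most 1, because $\delta\le1$. Let $\mathcal F_t$ be the history through $(z_t,a_t)$. Then $F(z_t)\ge\gamma\mathbb E[F(z_{t+1})|\mathcal F_t]-1$, so Lemma 1 applies to $Z_t=H-F(z_t)$. By the law of total variance, $\sum_{j'}k(j'|z_t,a_t)\sigma_{s_t,a_t}(F_{j'})$ is at most the conditional standard deviation of $Z_{t+1}$. By (1) and (5), the left side of (6) is therefore at most

$$\sqrt{10H^3\iota/n}+2H^2\iota/n\le\delta.\qquad∎$$

We apply Lemma 2 four times, conditioning on earlier batches when needed:

- to the payoff $1-h$ under $\bar P$;
- to the reward with retained actions under $\hat P$;
- to the augmented MDP of Section 5.2 under $\hat P$;
- to the cost of the single policy $\pi_{\rm det}$ under $\tilde P$.

We also apply Bernstein's inequality to each entry of $\hat P$. Since $\sqrt{2q\iota/n}\le q/(2H)+H\iota/n$ for $q\ge0$, summing over next states gives

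$$|(\hat P-P)f|\le\frac{Pf}{2H}+\frac{2SHB\iota}{n}\quad\text{for all }B\ge0\text{ and all }f:\mathcal S\to[0,B].\tag{7}$$

The total failure probability in round $n$ is at most

$$\big[8SA(J+1)(n+1)^{J+1}+2S^2A\big]e^{-\iota}\le\beta/n^2 .$$

These probabilities sum to less than $\beta$ over $n\ge128$. By Borel–Cantelli, almost surely only finitely many rounds fail. Since $\delta_n\to0$, it remains to prove (i) and (ii) in a round that does not fail.

**Step 2** (pruning and the deterministic policy). In the first application of Lemma 2, $\alpha=x$. So $|V_c^\pi-\bar V_c-X^\pi|\le\delta$ for every policy, and $\|\bar V_c-V_c^*\|\le\delta$. It follows that

$$|X^\pi-(V_c^\pi-V_c^*)|\le2\delta\quad\text{for every policy }\pi.\tag{8}$$

Apply (8) to a policy that starts with $a\in\mathcal A^*(s)$ and continues with safest actions. This gives $x(s,a)\le2\delta$. Next apply it to a policy that starts with $a\in\bar{\mathcal A}(s)$ and continues with actions of zero excess. This gives $\mathrm{gap}_c(s,a)\le x(s,a)+2\delta$. Hence

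$$\mathcal A^*(s)\subseteq\bar{\mathcal A}(s)\subseteq\{a:\mathrm{gap}_c(s,a)\le4\delta\}.\tag{9}$$

By (1), $V_c^{\pi_{\rm det}}\le V_c^*+4H\delta$. Since $\pi^*$ uses retained actions, the second application of Lemma 2 gives $V^{\pi_{\rm det}}\ge V^*-2\delta$. This proves the deterministic case of (i).

If the test in line 3 accepts, then

$$V_c^{\pi_{\rm det}}\le\tilde V_c+\delta\le\bar V_c+3\delta\le V_c^*+4\delta .$$

An accepted policy thus satisfies all three cases of (i).

Now suppose $4\delta<g$. By (9), $\bar{\mathcal A}=\mathcal A^*$. Reward gaps are nonnegative on these actions, so (1) gives

$$0\le\mathrm{gap}_r(s,\pi_{\rm det}(s))\le V^*(s)-V^{\pi_{\rm det}}(s)\le2\delta<g .$$

These gaps must vanish, so $\pi_{\rm det}$ is optimal. It is accepted because $\tilde V_c\le V_c^*+\delta\le\bar V_c+2\delta$. This proves (ii).

**Step 3** (the counter policy). Starting from value $j$, the counter is lowered at most $j$ times. So, under any kernel and any policy of the augmented MDP,

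$$\mathbb E\sum_t x(s_t,a_t)\le4\delta j.\tag{10}$$

By (8), $V_c^{\pi_{\rm ctr}}\le V_c^*+(4J+2)\delta$.

Consider the augmented policy that follows $\pi^*$ until the counter reaches zero, which (9) permits. Let $t_i$ be the first time the counter equals $J-i$. From any initial state, (8) gives

$$\mathbb E\gamma^{t_1}\le \|X^{\pi^*}\|/(4\delta)\le1/2,$$

with the convention $\gamma^\infty=0$. As in Khasminskii's lemma, the strong Markov property yields $\mathbb E\gamma^{t_J}\le2^{-J}\le1/n$. This policy therefore has true reward at least $V^*-H/n$. Lemma 2 now gives

$$G\ge V^*-w-\delta,\qquad V^{\pi_{\rm ctr}}\ge G-\delta.\tag{11}$$

Since $6w\le\delta^2\le\delta$, the counter case of (i) follows.

**Step 4** (a balanced policy under $\hat P$).

*Lemma 3.* Every balanced policy satisfies $\hat V\ge G-5w$ and $\hat X\le J\Delta$.

*Proof.* The Bellman operator of the augmented MDP preserves monotonicity in $j$. Hence $F_j\le G$ for all $j$. Let $C(s,j)$ be the expected discounted excess of $\pi_{\rm ctr}$ under $\hat P$. By (10), $0\le C\le\Delta/\sqrt H$. Define

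$$D(s,j)=\hat V(s)-F_j(s),\qquad Y(s,j)=\hat X(s)-C(s,j).$$

Fix $(s,j)$ and let $a=\pi_{\rm ctr}(s,j)$. Below, $D'$ and $Y'$ denote values at the next augmented state, and $\mathbb E$ averages over that transition under $\hat P$. From (3) and $G\ge F_{j'}$,

$$\hat Q(s,a)-F_j(s)\ge\gamma^2\mathbb ED',\qquad\hat K(s,a)-C(s,j)=\gamma\mathbb EY'=:y .$$

Condition (4) gives $\hat V(s)-\lambda(s)\hat X(s)\ge\hat Q(s,a)-\lambda(s)\hat K(s,a)$. Subtract $F_j(s)-\lambda(s)C(s,j)$ from both sides and use convexity of $\psi$:

$$\begin{aligned}D&\ge\gamma^2\mathbb ED'+\psi'(\hat X)(\hat X-y)-\psi'(\hat X)C\\&\ge\gamma^2\mathbb ED'+\psi(\hat X)(1-C/\Delta)-\psi(y).\end{aligned}\tag{12}$$

Put $u=C/\Delta\in[0,H^{-1/2}]$. Since $e^u(1-u)\ge1-u^2\ge\gamma$,

$$\psi(\hat X)(1-u)=\psi(Y)e^u(1-u)\ge\gamma\psi(Y).\tag{13}$$

For $v>0$, the weighted arithmetic-geometric mean inequality gives

$$v^\gamma=(\gamma^2v)^\gamma\big(\gamma^{-2\gamma/(1-\gamma)}\big)^{1-\gamma}\le\gamma^3v+(1-\gamma)e^2,$$

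where we used $\log(1/\gamma)\le(1-\gamma)/\gamma$. Take $v=\exp(\mathbb EY'/\Delta)$ and apply Jensen's inequality:

$$\psi(y)\le\gamma^3\mathbb E\psi(Y')+(1-\gamma)e^2w.\tag{14}$$

By (12)–(14),

$$D-\gamma\psi(Y)\ge\gamma^2\,\mathbb E\big[D'-\gamma\psi(Y')\big]-(1-\gamma)e^2w .$$

Evaluating this where $D-\gamma\psi(Y)$ is smallest shows that, at every augmented state,

$$D-\gamma\psi(Y)\ge-\frac{e^2w}{1+\gamma}\ge-5w .$$

At $j=J$ this gives $\hat V\ge G-5w$. Since $D\le H$, it also gives $e^{Y/\Delta}\le2n+10$. As $n\ge128$,

$$\hat X=C+Y\le\Delta\big(1+\log(2n+10)\big)\le J\Delta.\qquad∎$$

**Step 5** (a balanced policy under $P$). Let $\pi=\pi_{\rm sto}$. Every policy is $H$-optimal, so we may assume $S\delta^2<H$. Equivalently, $SH^2\iota/n<1/16$.

For the cost, (1), (7) and Lemma 3 give

$$X^\pi-\hat X=\mathbb E^\pi\sum_t\gamma^{t+1}(P-\hat P)\hat X(s_t,a_t)\le J\Delta\Big(\frac12+\frac{2SH^2\iota}{n}\Big)\le J\Delta .$$

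By (8), $V_c^\pi-V_c^*\le2J\Delta+2\delta\le9\sqrt HJ^2\delta$.

For the reward, put $W=\hat V-G+5w$. By Lemma 3, $0\le W\le2H$. The one-step error of the reward critic is

$$\xi:=\hat P[\gamma\hat V+(1-\gamma)G]-P\hat V=(\hat P-P)G+(\gamma\hat PW-PW)+5/n .$$

By (7),

$$\gamma\hat PW-PW\le-\frac{PW}{2H}+\frac{4SH^2\iota}{n}.$$

By (5) and the bound $\sigma(G)\le\sigma(\hat V)+\sigma(W)\le\sigma(\hat V)+\sqrt{2H\,PW}$,

$$(\hat P-P)G\le\sqrt{2\iota/n}\,\sigma(\hat V)+\frac{PW}{2H}+\frac{(2H^2+2H)\iota}{n}.$$

The terms in $PW$ cancel, leaving

$$\xi\le\sqrt{2\iota/n}\,\sigma(\hat V)+9SH^2\iota/n\le1 .$$

Since $\hat V(s)=\sum_a\pi(a|s)(r+\gamma P\hat V+\gamma\xi)(s,a)$, Lemma 1 applies to $Z_t=\hat V(s_t)$ with the filtration generated by the states. The conditional standard deviation of $Z_{t+1}$ is at least $\sum_a\pi(a|s_t)\sigma_{s_t,a}(\hat V)$. Hence (1) gives

$$\hat V-V^\pi=\mathbb E^\pi\sum_t\gamma^{t+1}\xi(s_t,a_t)\le\sqrt{10H^3\iota/n}+9SH^3\iota/n\le\delta+S\delta^2 .$$

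With Lemma 3 and (11), we obtain

$$V^\pi\ge V^*-6w-2\delta-S\delta^2\ge V^*-3\delta-S\delta^2.$$

This proves the stochastic case of (i) and completes the proof of Theorem 1. ∎

### B.4 Proof of Theorem 2

#### B.4.1 Proof Overview

We build one null MDP and a family of alternatives, each differing from the null at a single state-action pair. For each policy class, we show that no policy is $\varepsilon$-optimal for both the null and an alternative. A successful learner must then distinguish them.

#### B.4.2 Proof Details

We use rewards in $\{-1,0,1\}$. The map $r\mapsto(1+r)/2$ restores the required range, so the allowed reward loss in the signed scale is $2\varepsilon$. Assume $\varepsilon\le1/864$.

The construction has a real parameter $L\ge1/3$ and an integer parameter $1\le M\le H/24$, both chosen below. Put

$$\zeta=\frac{288\,\varepsilon}{LH^2}\le\frac1{H^2}.$$

Unspecified rewards and costs are zero. The state $\bot$ and all unused states are absorbing.

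**Step 1** (the unknown part). Let $K=2^d$ be the largest power of two not exceeding $S/4$. Then $K\ge S/8$. Also $d\le H$, so $\gamma^d\ge1/4$.

The state $o_1$ is the root of a binary tree of depth $d$, in which the action deterministically selects a child. Each leaf has cost 1. In the *null* MDP, every action at a leaf stays there with probability $\gamma$ and otherwise moves to $\bot$. Each of the $KA$ *alternatives* changes this probability to $\gamma-\zeta$ at one leaf-action pair.

The minimum cost $\theta_1=V_c^*(o_1)$ equals $\theta_+$ in the null and $\theta_-$ in every alternative, where

$$\theta_+=\frac{\gamma^d}{1-\gamma^2},\qquad\theta_-=\frac{\gamma^d}{1-\gamma^2+\gamma\zeta},\qquad\frac{\zeta H^2}{48}\le\theta_+-\theta_-\le\zeta H^2 .$$

Let $\theta_0=(\theta_++\theta_-)/2$, and add an absorbing state $o_0$ with cost $(1-\gamma)\theta_0$. Define

$$\kappa=\frac{\gamma}{1+\gamma},\qquad\tau=\frac{\kappa(\theta_+-\theta_-)}2\in[\varepsilon/L,\,1].$$

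**Step 2** (the known part). The *core* has states $(b,i)$, with region $b\in\{0,1\}$ and position $0\le i\le4M$.

- On the *corridor* $M<i\le4M$, every action earns $+1$ and attempts to move to $(b,i-1)$. The entrance $(b,4M)$ has cost $\tau$.
- On the *ladder* $1\le i\le M$, the action *up* earns $-1$. For $i<M$ it attempts to move to $(b,i+1)$. For $i=M$ it attempts to move to $(1-b,4M)$, and we call this attempt a *crossing*. All other actions are *down* and attempt to move to $(b,i-1)$.
- Every attempt succeeds with probability $\gamma$ and otherwise leads to $o_b$.
- The *exit* $(b,0)$ leads to $o_b$ with probability $1/(1+\gamma)$ and otherwise to $\bot$.

We also add a *fork* state whose actions choose between $o_0$ and $o_1$. Every choice of $M$ below is $O(\sqrt{H\log H})$, so the construction fits in $S$ states.

The identity $\gamma[(1-\gamma)+\gamma\kappa]=\kappa$ shows that

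$$V_c^*(b,i)=\kappa\theta_b+\tau\mathbf 1\{i=4M\}$$

solves the Bellman equation. Indeed, every core action other than a crossing has zero cost gap, and a crossing from region $b$ has gap

$$\gamma^2(\tau+\kappa\theta_{1-b}-\kappa\theta_b)\in\{0,\,2\gamma^2\tau\}.$$

Call the region whose crossing has zero gap *free*. Region 1 is free in the null, and region 0 is free in every alternative.

Suppose region $b$ is free. From $(b,1)$, going up, crossing once and then going down uses only safest actions. Therefore

$$V^*(b,1)\ge-M+3M\gamma^{8M}\ge M>2\varepsilon .$$

Also $2\gamma^2\tau\ge\varepsilon/L$ for $H\ge4$. By (1), every $\varepsilon$-optimal stationary policy has the following property.

> $(\mathrm P_b)$: $V^\pi(b,1)>0$, and from every core state the expected discounted number of crossings from region $1-b$ is at most $L$.

This property depends only on the policy's behavior in the core, so it defines the same set of policies in every instance.

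To interpret it, consider the *stopped chain* on the core. Each attempt succeeds with probability $\gamma^2$ and otherwise stops the chain. Reaching an exit also stops it. Discounted rewards and crossing counts in the MDP equal the undiscounted ones in this chain. A policy with both $(\mathrm P_0)$ and $(\mathrm P_1)$ thus makes at most $2L$ crossings in expectation from any core state.

**Step 3** (deterministic policies). Take $M=1$ and $L=H/17$. A deterministic policy with both properties must go up at $(0,1)$ and at $(1,1)$, since going down earns zero. It then crosses every four steps. Its expected number of crossings is $1/(1-\gamma^8)\ge H/8>2L$, a contradiction.

**Step 4** (stochastic policies). Take

$$L=\frac1{100}\sqrt{H/\log H},\qquad M=\lceil36L\log H\rceil,\qquad R=9ML .$$

For large $H$, we have $L\ge1$ and $2\le M\le H/24$. Suppose a stationary policy has both properties. From any core state, the stopped chain takes at most $3M(1+2L)\le R$ corridor steps in expectation. In particular, $V^\pi\le R$ on the core.

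*Exits are unlikely.* Start at $(b,1)$ and run until the chain stops or leaves region $b$. Let $q$ be the probability of reaching the other region. For $1\le i<M$, let $f_i$ be the expected number of successful moves from $i$ to $i+1$. Then

$$0<V^\pi(b,1)\le qR-\sum_{i=1}^{M-1}f_i.\tag{15}$$

So $f_i\ge q>0$. Let $d_i$ be the probability, starting from position $i+1$, of reaching $i$ before stopping or leaving the region. A path that reaches the other region has a last move from $i$ to $i+1$. Summing over which move is the last, and using stationarity, gives $q\le f_i(1-d_i)$.

By Cauchy–Schwarz and (15), the probability of reaching the exit from $(b,M)$ before leaving the region is at most

$$\prod_{i=1}^{M-1}d_i\le\exp\Big(-\sum_{i=1}^{M-1}\frac q{f_i}\Big)\le\exp\Big(-\frac{(M-1)^2}{R}\Big)\le\frac1H .$$

Now start the stopped chain at $(0,M)$. Each stay on a ladder begins at position $M$, and the expected number of stays is at most $1+2L\le3L$. The chain therefore stops at an exit with probability at most $3L/H$.

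*Failed attempts are unlikely.* From $(0,1)$, no positive reward is earned before reaching $(0,M)$. Hence $V^\pi(0,M)>0$. The expected number of up attempts from $(0,M)$ is then less than the expected number of corridor steps, and so is at most $R$.

In each stay on a ladder, down attempts exceed up attempts by at most $M$. Their expected number is thus at most $R+3LM\le2R$. Including corridor steps, there are at most $4R$ attempts in expectation. The chain stops through a failed attempt with probability at most

$$4R(1-\gamma^2)\le\frac{72ML}{H}\le\frac{72\cdot37}{10^4}<\frac13 .$$

The chain stops almost surely, but $3L/H+1/3<1$. So no stationary policy has both properties.

**Step 5** (unrestricted policies). Take $M=1$ and $L=1/3$. At the fork, the safest choice is $o_0$ in the null and $o_1$ in every alternative. The wrong choice has cost gap $(1+\gamma)\tau\ge3\varepsilon$. An $\varepsilon$-optimal policy started there makes the wrong choice with probability at most $1/3$. No policy meets this requirement in both cases.

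**Step 6** (testing). For each class, we now have an event determined by the learner's output that has probability at least $2/3$ under the null and at most $1/3$ under every alternative.

Under the null, some leaf-action pair is queried at most $N/(KA)$ times in expectation. For the corresponding alternative, each query of that pair contributes

$$\mathrm{KL}\big(\mathrm{Ber}(\gamma)\,\|\,\mathrm{Ber}(\gamma-\zeta)\big)\le\frac{\zeta^2}{(\gamma-\zeta)(1-\gamma+\zeta)}\le2H\zeta^2,$$

and all other queries contribute zero. The chain rule and Pinsker's inequality give $2/9\le2H\zeta^2N/(KA)$. Hence

$$N\ge\frac{KA}{9H\zeta^2}\ge\frac{SA\,H^3L^2}{72\cdot288^2\,\varepsilon^2}.$$

Substituting the three values of $L$ proves the theorem. ∎

#### B.4.3 Remark on the Reachability Weights

RESPO weights reward by $1-\phi^*(s)$. Theorem 2 still holds if the reward requirement is weakened to $(1-\phi^*)(V^*-V^\pi)\le\varepsilon$. The proof uses that requirement only to obtain $V^\pi(b,1)>0$ in the free region.

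Give each state $(b,1)$ a predecessor that moves to $(b,1)$ or to $\bot$ with equal probability. At the predecessor of the free region, $\phi^*\le1/2$ and the signed optimal reward is at least $1/4$. The weighted requirement allows a signed loss of at most $4\varepsilon<1/4$ there, so it still forces $V^\pi(b,1)>0$.
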